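# A Short Proof of the Rademacher Bound for Variation Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical complexity of a learned Brownian kernel is controlled by the ways in which its support function can threshold the sample. We use this fact to give a short, self-contained proof of the architecture-dependent Rademacher bound for *Variation Brownian Kernel Ladders* (VBKL). One Cauchy–Schwarz inequality reduces the class to a finite set of vectors, and an elementary lemma on polynomials counts that set. The proof needs no quadratic-chaos estimate, VC dimension, Sauer–Shelah lemma, or theorem from real algebraic geometry. It covers every depth and every grid, retains the sample-dependent envelope, and gives the explicit constant $C_L=2\sqrt{L\ln(4L)}$. We also include brief proofs of the analytical and approximation theorems for the full VBKL space.

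## 1. Introduction

The Rademacher complexity of a single RKHS ball is controlled by the diagonal of its kernel. When the kernel is learned, the hypothesis class becomes a union of balls, and the choice of kernel carries an additional cost.

Mohammadigohari (2026a), cited below as [M], bounds this cost for Brownian kernels pulled back through deep networks with trainable piecewise-linear profiles. This bound, Theorem 2 of [M], is the main theorem that we reprove. Its original proof uses eight lemmas (B3 and B5–B11) and a cited theorem on polynomial sign patterns. It splits off the diagonal of a Gram form and controls the remaining quadratic chaos through threshold traces. It then counts the traces, converts the count into a VC dimension, and converts that dimension back into a count. This raises a question: *how much of this machinery does the full-strength bound require?*

Two estimates suffice. With its diagonal left in place, the Brownian Gram form is an integral of squares of *linear* Rademacher sums, so it is controlled by the largest such sum. The expectation of that maximum is in turn controlled by the logarithm of the number of sums, for which a crude and elementary count is enough.

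**Relation to work on Brownian kernels.** The threshold representation of the Brownian kernel is classical. It is used in [M] and, for Gram matrices, by Mohammadigohari (2026b). The closest later result is that of Mohammadigohari and Mücke (2026, Section 3), who bound unions of Brownian RKHS balls by the Rademacher complexity of their threshold traces. Their argument keeps the diagonal splitting and the chaos estimate, and obtains network bounds from VC dimensions. Combined with Lemma B9 of [M], their VC rate removes the factor $\ln n$. Our aim is a simpler proof, and we do not claim the best logarithmic factor.

**Origin of the tools.** The finite maximal inequality is that of Massart (2000). Conditioning on one layer at a time is due to Bartlett, Maiorov and Meir (1998), and [M] also uses it. Our only lemma is a weak form of the sign-pattern bound of Warren (1968). Its proof uses the perturbation by even powers from the critical point method (Grigoriev and Vorobjov, 1988; Basu, Pollack and Roy, 2006), followed by a dimension count in the spirit of Rónyai, Babai and Ganapathy (2001).

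**Scope of the results.** The paper contains two independent parts.

1. **The Rademacher bound.** Theorem 1 contains every assertion of Theorem 2 of [M]. Its entire proof is Section 6.1 together with Lemma A1.
2. **The full space.** For completeness, Theorems 2 and 3 cover the other theorems of [M]. The proof of Theorem 2 only condenses the original argument. The proof of Theorem 3 keeps the negative term in Maurey's variance identity, as in Barron (1993, Lemma 1). This makes the compactness and attainment lemmas B13–B15 of [M] unnecessary.

Section 2 recalls the definitions, Sections 3 and 4 state the results, and Section 5 concludes. The proofs are in Section 6 and the lemma is in Appendix A.

## 2. Notation

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\nu$ be a Borel probability measure on $\mathcal X$, and let $\Omega\subseteq\mathbb S^{d-1}$ be nonempty. Put $[n]=\{1,\dots,n\}$, $R_{\mathcal X}=\sup_{x\in\mathcal X}\|x\|_2$ and $A=\max\{1,R_{\mathcal X}\}$.

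The Brownian kernel is $k^{(\mathrm B)}(s,s')=(|s|+|s'|-|s-s'|)/2$. Its RKHS $\mathcal H$ consists of the absolutely continuous functions $g$ with $g(0)=0$ and $\|g\|_{\mathcal H}=\|g'\|_{L^2(\mathbb R)}<\infty$. If $\|g\|_{\mathcal H}\le1$, Cauchy–Schwarz gives

$$|g(s)-g(s')|\le|s-s'|^{1/2},\qquad |g(s)|\le|s|^{1/2}.\tag{1}$$

### 2.1 Finite Architectures

Fix integers $L\ge2$, $m\ge1$, $G\ge2$, and any grid $-A=t_0<\dots<t_G=A$ containing $0$. A *profile* is a continuous function $q$ that agrees at the knots with some $g$ in the unit ball of $\mathcal H$, is affine between consecutive knots, and is constant on $(-\infty,-A]$ and on $[A,\infty)$.

Set $K=L-2$. For $L\ge3$, the support class $\mathcal A$ consists of the functions $a$ computed by

$$
\begin{aligned}
s^{(1)}_j(x)&=\omega_j^\top x, & z^{(r)}_j&=q^{(r)}_j\big(s^{(r)}_j\big)\quad(j\in[m],\ r\in[K]),\\
s^{(r)}&=W^{(r)}z^{(r-1)}\quad(2\le r\le K), & a&=\beta^\top z^{(K)}.
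\end{aligned}
$$

Here $\omega_j\in\Omega$ and the $q_j^{(r)}$ are profiles. The vector $\beta\in\mathbb R^m$ and every row of $W^{(r)}\in\mathbb R^{m\times m}$ have $\ell^1$ norm at most one. The directions, nodal values and weights form a vector $\theta\in\mathbb R^P$, where

$$P=md+Km(G+1)+(K-1)m^2+m.$$

For $L=2$, the class $\mathcal A$ consists of the functions $a(x)=\omega^\top x$ with $\theta=\omega\in\Omega$, and $P=d$.

Let $k_a(x,x')=k^{(\mathrm B)}(a(x),a(x'))$, and let $\mathcal D$ be the union over $a\in\mathcal A$ of the unit balls of the RKHSs $\mathcal H_{k_a}$. For $R>0$, the class $\mathcal W_R$ consists of the functions $x\mapsto\int_{\mathcal D}f(x)\,d\mu(f)$, where $\mu$ is a signed measure with $\|\mu\|_{\mathrm{TV}}\le R$. In [M] these three classes are written $\mathcal A^{m,G}_{L-1}$, $\mathcal D^{m,G}_L$ and $\mathcal W_R^{L;m,G}$.

### 2.2 The Full VBKL Space

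The dictionaries are

$$\mathcal U_1=\{x\mapsto\omega^\top x:\omega\in\Omega\},\qquad \mathcal U_{l+1}=\{g\circ u:u\in\mathcal U_l,\ \|g\|_{\mathcal H}\le1\},$$

with the Borel structure inherited from $C(\mathcal X)$. The space $\mathcal V^{(L)}\subseteq L^2(\nu)$ consists of the integrals $F=\int_{\mathcal U_L}u\,d\mu(u)$ against finite signed measures. The complexity $\mathcal C(F)$ is the infimum of $\|\mu\|_{\mathrm{TV}}$ over these representations. With $\alpha_l=2^{-(l-1)}$, iterating (1) gives

$$|u(x)-u(x')|\le\|x-x'\|_2^{\alpha_l},\qquad |u(x)|\le\|x\|_2^{\alpha_l}\qquad(u\in\mathcal U_l).\tag{2}$$

## 3. Statistical and Analytical Properties

### 3.1 Statistical Complexity of Finite Architectures

For $x_1,\dots,x_n\in\mathcal X$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$, let

$$\widehat{\mathfrak R}_n(\mathcal F)=\mathbb E_\varepsilon\sup_{F\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_iF(x_i).$$

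Its expectation over an i.i.d. sample from $\nu$ is $\mathfrak R_n(\mathcal F)$.

**Theorem 1** (Architecture-dependent Rademacher bound). *Let $n\ge1$ and $x_1,\dots,x_n\in\mathcal X$. Set*

$$w=P+1,\qquad \Gamma=1+w\ln(ew)\ln(en),\qquad B=\sup_{a\in\mathcal A}\max_{i\in[n]}|a(x_i)|,$$

*and $C_L=2\sqrt{L\ln(4L)}$. Then*

$$\widehat{\mathfrak R}_n(\mathcal W_R)\le RB^{1/2}\min\left\{1,\ 2\sqrt{\frac{Lw\ln(4Lnw)}{n}}\right\}\le RB^{1/2}\min\left\{1,\ C_L\sqrt{\frac{\Gamma}{n}}\right\}.\tag{3}$$

*Moreover, $B\le A^{2^{-(L-2)}}$, and*

$$\mathfrak R_n(\mathcal W_R)\le RA^{2^{-(L-1)}}\min\left\{1,\ C_L\sqrt{\frac{\Gamma}{n}}\right\}.\tag{4}$$

The last bound in (3), the estimate for $B$, and (4) make up Theorem 2 of [M].

**Remark 1.** The first minimum in (3) equals one unless $w\le n$. At fixed depth it is therefore $O\big(\sqrt{w\ln(en)/n}\big)$, which saves a factor $\sqrt{\ln(ew)}$ over [M].

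### 3.2 Regularity and Depth

**Theorem 2** (Analytical properties; Theorem 1 of [M]). *Let $L\ge2$.*

*(i) Each $F\in\mathcal V^{(L)}$ has a representative such that, for all $x,x'\in\mathcal X$,*

$$|F(x)-F(x')|\le\mathcal C(F)\|x-x'\|_2^{\alpha_L},\qquad|F(x)|\le\mathcal C(F)\|x\|_2^{\alpha_L}.$$

*(ii) Any such representative has $C^{0,\alpha_L}$ norm at most $(1+R_{\mathcal X}^{\alpha_L})\,\mathcal C(F)$. If $\operatorname{supp}\nu=\mathcal X$, it is unique and defines a continuous linear injection $\mathcal V^{(L)}\hookrightarrow C^{0,\alpha_L}(\mathcal X)$.*

*(iii) One has $\mathcal V^{(L)}\subseteq\mathcal V^{(L+1)}$. The inclusion is strict if there are $\rho>0$, a Lipschitz curve $\gamma:[0,\rho]\to\operatorname{supp}\nu$, an atom $u_1\in\mathcal U_1$, and constants $0<c_1\le C_1$ with $c_1t\le u_1(\gamma(t))\le C_1t$ on $[0,\rho]$.*

## 4. Constructive Approximation

In this section, as in [M], the letter $m$ denotes an interpolation resolution. Put

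$$A_0=R_{\mathcal X}^{\alpha_{L-1}},\qquad R_L=\Big(\int_{\mathcal X}\|x\|_2^{2\alpha_L}\,d\nu\Big)^{1/2}.$$

Let $\Pi_m$ be piecewise-linear interpolation on $m$ equal cells of $[-A_0,A_0]$. If $\mathcal C(F)=0$ or $A_0=0$, then $F=0$ by Theorem 2(i), and there is nothing to approximate.

**Theorem 3** (Two-stage approximation; Theorems 3 and 4 of [M]). *Let $L\ge2$, $M,m\ge1$, and $F\in\mathcal V^{(L)}$ with $c=\mathcal C(F)>0$. There are signs $\sigma_j$, supports $a_j\in\mathcal U_{L-1}$ with values in $[-A_0,A_0]$, and functions $g_j$ with $\|g_j\|_{\mathcal H}\le1$, such that*

$$\Big\|F-\frac cM\sum_{j=1}^M\sigma_j\,g_j\circ a_j\Big\|_{L^2(\nu)}\le\frac{cR_L}{\sqrt M},\tag{5}$$

$$\Big\|F-\frac cM\sum_{j=1}^M\sigma_j\,(\Pi_mg_j)\circ a_j\Big\|_{L^2(\nu)}\le c\left(\frac{R_L}{\sqrt M}+\sqrt{\frac{A_0}{2m}}\right).\tag{6}$$

*At each input, at most $2M$ outer hat functions contribute to the sum in (6).*

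Unlike [M], we do not assume that $\Omega$ is compact.

## 5. Conclusion

The Rademacher bound follows from a maximum of linear Rademacher sums and a count of those sums. The Brownian kernel enters the first step only through its threshold features. The architecture enters the second only through the piecewise-polynomial dependence of its output on its parameters. Neither step involves the spacing of the knots, which explains why the constant is uniform over all grids.

## 6. Proofs

### 6.1 Proof of Theorem 1

**Step 1: the envelope.** Every profile satisfies $|q(t)|\le|t|^{1/2}$. At the knots this is (1). It extends to each cell by concavity of $|t|^{1/2}$ there, since $0$ is a knot, and beyond the end knots because $q$ is constant there.

The linear projections are bounded by $A$. Each of the $K$ profile layers takes the square root of the current bound, and the $\ell^1$-normalized linear maps do not increase it. Hence $B\le A^{2^{-(L-2)}}$.

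If $\|f\|_{\mathcal H_{k_a}}\le1$, then $|f(x_i)|\le k_a(x_i,x_i)^{1/2}=|a(x_i)|^{1/2}\le B^{1/2}$. Therefore

$$\widehat{\mathfrak R}_n(\mathcal W_R)\le RB^{1/2}.\tag{7}$$

**Step 2: reduction to a finite set.** Define

$$\phi_s(\tau)=\mathbf 1\{s>\tau\}-\mathbf 1\{0>\tau\}.$$

This function vanishes for $|\tau|>|s|$. Since $\phi_0=0$ and $\int(\phi_s-\phi_{s'})^2\,d\tau=|s-s'|$, polarization gives $\int\phi_s\phi_{s'}\,d\tau=k^{(\mathrm B)}(s,s')$. Let

$$V=\Big\{\pm\big(\phi_{a(x_i)}(\tau)\big)_{i\in[n]}:\ a\in\mathcal A,\ \tau\in\mathbb R\Big\}\subseteq\{-1,0,1\}^n,\qquad S=\max_{v\in V}\langle\varepsilon,v\rangle\ge0.$$

For $a\in\mathcal A$ and $\|f\|_{\mathcal H_{k_a}}\le1$,

$$\Big(\sum_i\varepsilon_if(x_i)\Big)^2\overset{(a)}{\le}\sum_{i,j}\varepsilon_i\varepsilon_jk_a(x_i,x_j)\overset{(b)}{=}\int_{-B}^{B}\Big(\sum_i\varepsilon_i\phi_{a(x_i)}(\tau)\Big)^2d\tau\le2BS^2.$$

Here (a) is the reproducing property with Cauchy–Schwarz, and (b) is the polarization identity above. Taking square roots and integrating against $|\mu|$ gives $\sum_i\varepsilon_iF(x_i)\le R\sqrt{2B}\,S$ for every $F\in\mathcal W_R$.

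For $\lambda>0$, Jensen's inequality and $\cosh\lambda\le e^{\lambda^2/2}$ give

$$e^{\lambda\mathbb ES}\le\sum_{v\in V}\mathbb E\,e^{\lambda\langle\varepsilon,v\rangle}\le|V|\,e^{n\lambda^2/2}.$$

Optimizing over $\lambda$ yields $\mathbb ES\le\sqrt{2n\ln|V|}$, so

$$\widehat{\mathfrak R}_n(\mathcal W_R)\le2R\sqrt{\frac{B\ln|V|}{n}}.\tag{8}$$

**Step 3: counting $V$.** To each $\eta=(\theta,\tau)\in\mathbb R^w$ with $\theta$ admissible, attach $K+1=L-1$ lists of numbers:

- for $r\in[K]$, list $r$ contains $s_j^{(r)}(x_i)-t_\ell$ for all $i\in[n]$, $j\in[m]$ and $0\le\ell\le G$;
- list $K+1$ contains $a(x_i)-\tau$ for all $i\in[n]$, together with $-\tau$.

Each list has at most $nw$ entries, because $m(G+1)\le P$ when $K\ge1$, and $n+1\le nw$. Let $\pi_r$ record which entries of list $r$ are positive. The last pattern $\pi_{K+1}$ determines the vector $(\phi_{a(x_i)}(\tau))_{i\in[n]}$.

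We claim that, once $\pi_1,\dots,\pi_{r-1}$ are prescribed, the entries of list $r$ are given by fixed polynomials in $\eta$ of degree at most $2r-1$. For $r=1$ the entries are affine. Suppose that the claim holds for some $r\le K$, and prescribe $\pi_r$ as well. This places each $s_j^{(r)}(x_i)$ on a specified affine piece of $q_j^{(r)}$, whose slope and intercept are linear in the nodal values. So $z_j^{(r)}(x_i)$ is a fixed polynomial of degree at most $2r$. Multiplication by $W^{(r+1)}$ or $\beta$ adds at most one to the degree, which proves the claim.

Now apply Lemma A1 with $N\le nw$ and $D=2L-3$. Given the earlier patterns, $\pi_r$ takes at most $(2ND+1)^w\le(4Lnw)^w$ values. Multiplying over the $L-1$ lists and the two signs gives

$$|V|\le2(4Lnw)^{(L-1)w}\le(4Lnw)^{Lw}.$$

Together with (7) and (8), this proves the first inequality in (3). The second follows from

$$\ln(4Lnw)\le\ln(4L)\,(1+\ln n)(1+\ln w).$$

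Inserting $B^{1/2}\le A^{2^{-(L-1)}}$ and averaging over the sample gives (4). ∎

### 6.2 Proof of Theorem 2

(i) By (2), each representing measure $\mu$ gives a continuous representative $x\mapsto\int u(x)\,d\mu(u)$ that satisfies both bounds with $\|\mu\|_{\mathrm{TV}}$ in place of $\mathcal C(F)$. Let $\|\mu\|_{\mathrm{TV}}\to\mathcal C(F)$ and take a uniform subsequential limit by Arzelà–Ascoli.

(ii) The norm estimate follows by adding the two bounds in (i). Continuous functions that agree $\nu$-almost everywhere agree on $\operatorname{supp}\nu$. Under full support this gives uniqueness, and hence a linear injection, which is continuous by the norm estimate.

(iii) Truncation to $[-A,A]$ has $\mathcal H$-norm $\sqrt{2A}$, and by (2) it leaves every $u\in\mathcal U_L$ unchanged. So $u\mapsto u/\sqrt{2A}$ maps $\mathcal U_L$ continuously into $\mathcal U_{L+1}$. Pushing measures forward and rescaling proves the inclusion.

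For strictness, choose $b>1/2$ with $b^L<\alpha_L$, which is possible because $2^{-L}<\alpha_L$. For small $\kappa\in(0,1]$, the function $g(t)=\kappa\min\{t_+,1\}^b$ lies in the unit ball of $\mathcal H$. On $[0,1]$, its $L$-fold iterate is a positive multiple of $t^{b^L}$. Thus $v=g^{\circ L}\circ u_1\in\mathcal U_{L+1}$ satisfies $v(\gamma(0))=0$ and $v(\gamma(t))\ge c't^{b^L}$ for small $t$, with $c'>0$.

If $v$ belonged to $\mathcal V^{(L)}$, it would agree on $\operatorname{supp}\nu$ with the representative from (i). Then $v(\gamma(t))=O(t^{\alpha_L})$ as $t\downarrow0$, contradicting $b^L<\alpha_L$. ∎

### 6.3 Proof of Theorem 3

Choose a representing measure $\mu$ for which $\lambda=c/\|\mu\|_{\mathrm{TV}}\in(0,1]$ is so close to one that $(1-\lambda)^2\le\lambda^2/M$. Draw $u_1,\dots,u_M$ independently from $|\mu|/\|\mu\|_{\mathrm{TV}}$, and let $\sigma_j=(d\mu/d|\mu|)(u_j)\in\{-1,1\}$. Each $c\sigma_ju_j$ has mean $\lambda F$ and, by (2), has $L^2(\nu)$ norm at most $cR_L$. The bias–variance identity in $L^2(\nu)$ gives

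$$\mathbb E\Big\|F-\frac cM\sum_j\sigma_ju_j\Big\|^2\le(1-\lambda)^2\|F\|^2+\frac{c^2R_L^2-\lambda^2\|F\|^2}{M}\le\frac{c^2R_L^2}{M}.$$

Some realization therefore satisfies (5), where we write $u_j=g_j\circ a_j$. By (2), $|a_j|\le A_0$.

Let $[t,t+h]$ be an interpolation cell, so that $h=2A_0/m$, and let $s=t+\xi h$ with $\xi\in[0,1]$. By Cauchy–Schwarz,

$$|g(s)-\Pi_mg(s)|=\Big|(1-\xi)\int_t^sg'-\xi\int_s^{t+h}g'\Big|\le\sqrt{\xi(1-\xi)h}\,\|g\|_{\mathcal H}\le\sqrt{\frac{A_0}{2m}}\,\|g\|_{\mathcal H}.$$

The triangle inequality now gives (6). At most two hat functions are nonzero at any point, which gives the count $2M$. ∎

## Appendix A. An Internal Lemma

**Lemma A1** (Positivity patterns of polynomials). *Let $p_1,\dots,p_N$ be real polynomials of degree at most $D$ on $\mathbb R^w$. As $\eta$ ranges over $\mathbb R^w$, the vector $(\mathbf 1\{p_i(\eta)>0\})_{i\in[N]}$ takes at most $(2ND+1)^w$ values.*

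**Proof.** Choose one witness point for each pattern. Subtract a sufficiently small positive constant from every $p_i$. The witnesses keep their patterns, and now no $p_i$ vanishes at a witness. Put $k=2ND+1$ and

$$Q=\prod_{i=1}^Np_i^2,\qquad H(\eta)=Q(\eta)-\delta\sum_{j=1}^w\eta_j^{k+1},$$

where $\delta>0$ is so small that $H>0$ at every witness. Since $k+1$ is even and $\deg Q<k$, we have $H(\eta)\to-\infty$ as $\|\eta\|_2\to\infty$.

For a given witness, let $U$ be the open set on which every $p_i$ has the same strict sign as at that witness. On $\partial U$ we have $Q=0$, and hence $H\le0$. The maximum of $H$ over $\overline U$ is therefore attained inside $U$, at a critical point. The sets $U$ are disjoint, so we obtain a finite set $Z$ containing one critical point for each pattern.

On $Z$, the equations $\nabla H=0$ read

$$\eta_j^k=\frac{\partial_jQ(\eta)}{\delta(k+1)}\qquad(j\in[w]),$$

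and their right-hand sides have degree less than $k$. So a monomial with some exponent at least $k$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $k^w$ monomials whose exponents are all less than $k$. Every function on a finite set is the restriction of a polynomial, so these monomials span $\mathbb R^Z$. Hence $|Z|\le k^w$. ∎
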